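\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill $\Box$\vspace{5pt}}

\title{A Sharp Aggregation Rule for Non-Parametric Online Changepoint Detection based on Trapezoid Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NP-FOCuS procedure thresholds a data stream at $M$ quantiles, tests each binary stream for a change, and adds up the likelihood ratio statistics. Since all the streams come from the same data, the sum counts evidence more than once. We ask which weights make it count the evidence exactly once. For arbitrary quantile levels $p_1<\dots<p_M$ we show that the weights $p_{m+1}-p_{m-1}$ do so, and that none of them can be increased. The reason is a sharp entropy inequality, whose continuous form is $2\int \kl(G,F)\,dF\le \KL(G\|F)$. It yields a distribution-free version of NP-FOCuS with the same computational cost, and with a finite-sample false alarm bound that is free of $M$ and has the exact exponent. We also find the first-order run length and detection delay for every choice of weights. The quantile grid in current use is worth fewer than four independent streams, and the efficiency of its sum against any fixed change tends to zero as the grid grows in size and range. The best grid within $[\varepsilon,1-\varepsilon]$ is worth $(2+o(1))\log\log(1/\varepsilon)$ streams.
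\end{abstract}

\section{Introduction}

Many monitoring tasks require us to flag a change in a data stream without a reliable model for the data. One way to do this is to reduce the task to parametric ones. Whatever the distribution of an observation, the indicator that it falls below a given value is a Bernoulli variable, and a change in distribution alters the rate of some of these indicators.

\citet{npfocus} turned this idea into a fast online procedure, NP-FOCuS. They fix $M$ quantiles and compute, for each, the generalised likelihood ratio (GLR) statistic for a change in rate. The functional pruning of \citet{focus} lets them do so exactly, at logarithmic expected cost per observation. An alarm is raised when the sum or the maximum of these $M$ traces is large. The same two aggregators are used in recent software \citep{package,gridcp}. \citet{npfocus} leave the run length and detection delay open, and name the combination of quantiles as one of the obstacles.

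The difficulty is that the traces are strongly dependent. A run of small observations raises all of them at once, so their sum is no longer on the scale of a log-likelihood ratio. This suggests the question we study: \emph{by how much does the sum overcount the evidence, and which weights would make it count the evidence exactly once?}

The answer affects how fast changes are found. Take $M=15$, the NP-FOCuS grid for sequences of length $10^4$, and a small shift in logistic data. The sum is intended for this kind of change. Yet its first-order efficiency is at most $0.57$, which is below the $0.75$ of the maximum. Reweighting the same fifteen traces raises it to $0.945$.

There is a substantial literature on combining such statistics. \citet{mei} treats sums of CUSUM statistics from independent streams, where each can be given weight one. Under arbitrary dependence H\"older's inequality allows a total weight of one, and e-values can essentially only be averaged \citep{vovk}. Integrals of Bernoulli likelihood ratios over thresholds go back at least to \citet{einmahl}, and were used for offline segmentation by \citet{zou} and \citet{haynes}. Their Gaussian approximation is the statistic of \citet{ad}, and the weights we use appear in its discrete version \citep{cls,lss}. That theory gives the quadratic approximation of our main inequality. False alarms, however, are large deviations, for which the quadratic approximation can be badly wrong. The relevant quantity is a Brascamp--Lieb constant \citep{carlen} or, for two streams, a hypercontractivity constant \citep{ahlswede}. Such constants are rarely explicit, even for binary variables \citep{nair}.

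We show that for the quantile streams there is a choice of weights, on every grid, for which the constant can be found exactly. They are the weights of the trapezoid rule, doubled, and their total approaches two. To our knowledge this inequality is new, in both its discrete and continuous forms. A separate line of work designs other distribution-free detectors: \citet{conformal} attain the optimal first-order delay with conformal martingales and learned scores. Our subject is what can be obtained from the Bernoulli traces, and we do not claim optimality against every change.

Section~\ref{sec:weights} proves the inequality and describes the resulting procedure. Section~\ref{sec:guarantees} gives run lengths and delays. Section~\ref{sec:evaluation} uses these to compare weights and grids. Longer proofs are in the Appendix.

\section{A Sharp Weighting for the Bernoulli Traces}\label{sec:weights}

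\subsection{Setting and Approach}

Before the change, let $y_1,y_2,\dots$ be independent with continuous distribution function $F$. Fix thresholds $q_1<\dots<q_M$ with levels $p_m=F(q_m)$, where
\[
0=p_0<p_1<\dots<p_M<p_{M+1}=1 .
\]
Write $\pi_j=p_{j+1}-p_j$ and $v_m=p_m(1-p_m)$. The $m$th binary stream is $x^m_t=\mathbb{I}(y_t\le q_m)$, and $\bar x^m_{s:t}$ is its average over times $s,\dots,t$. Let
\[
\kl(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p},
\]
with the usual conventions at $0$ and $1$. Empty segments contribute zero throughout. If the pre-change rate is known, the $m$th trace is
\begin{equation}\label{eq:known}
\Q^m_n=\max_{0\le\tau<n}\ (n-\tau)\,\kl(\bar x^m_{\tau+1:n},p_m),
\end{equation}
and if it is unknown,
\begin{equation}\label{eq:unknown}
\Q^m_n=\max_{0\le\tau<n}\left\{\tau\,\kl(\bar x^m_{1:\tau},\bar x^m_{1:n})+(n-\tau)\,\kl(\bar x^m_{\tau+1:n},\bar x^m_{1:n})\right\}.
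\end{equation}
Both are computed by the Ber-FOCuS algorithm of \citet{npfocus}. Each trace chooses its own $\tau$. Unless stated otherwise, our results hold for both versions. For non-negative weights $w\neq0$ we consider
\[
S_n=\sum_{m=1}^M w_m\Q^m_n,\qquad T=\inf\{n:S_n\ge\xi\}.
\]

The streams see another distribution $G$ only through $g_m=G(q_m)$, with $g_0=0$ and $g_{M+1}=1$. The information per observation in stream $m$, and in all the streams jointly, is
\[
d_m(g)=\kl(g_m,p_m),\qquad D(g)=\sum_{j=0}^M(g_{j+1}-g_j)\log\frac{g_{j+1}-g_j}{\pi_j}.
\]
By data processing, $d_m(g)\le D(g)\le\KL(G\|F)$, the Kullback--Leibler divergence. We define the \emph{overcount} of $w$ as
\begin{equation}\label{eq:kappa}
\kappa(w)=\sup_{g\ne p}\frac{\sum_m w_m d_m(g)}{D(g)} .
\end{equation}
Theorem~\ref{thm:first} will justify the name: the average run length of $T$ is $\exp\{\xi/\kappa(w)+o(\xi)\}$, whereas that of a single trace is $\exp\{\xi+o(\xi)\}$.

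\subsection{The Trapezoid Inequality}

Our main result concerns the \emph{trapezoid weights}
\[
w^*_m=p_{m+1}-p_{m-1},\qquad m=1,\dots,M,
\]
whose total is $1+p_M-p_1$.

\begin{theorem}\label{thm:main}
For every grid and every $g$,
\begin{equation}\label{eq:main}
\sum_{m=1}^M(p_{m+1}-p_{m-1})\,\kl(g_m,p_m)\le D(g).
\end{equation}
The inequality fails if any one weight is increased. In particular $\kappa(w^*)=1$. For continuous $F$ and any $G$,
\begin{equation}\label{eq:cont}
2\int\kl\{G(y),F(y)\}\,dF(y)\le\KL(G\|F),
\end{equation}
and the constant $2$ is the best possible.
\end{theorem}

We first treat two thresholds. As in \citet{nair}, who study the erasure channel, we do this by examining stationary points.

\begin{lemma}\label{lem:three}
Let $(a,b,c)$ and $(x,y,z)$ be probability vectors with $a,b,c>0$. Then
\[
(1-c)\,\kl(x,a)+(1-a)\,\kl(z,c)\le x\log\frac xa+y\log\frac yb+z\log\frac zc .
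\]
\end{lemma}

\pf The right side minus the left side is
\[
\Delta=cx\log\frac xa+y\log\frac yb+az\log\frac zc-(1-c)(1-x)\log\frac{1-x}{1-a}-(1-a)(1-z)\log\frac{1-z}{1-c}.
\]
This is continuous on the simplex, so it has a minimiser.

The minimiser is not on the boundary. Moving from $(1,0,0)$ to $(1-\epsilon,\epsilon,0)$ changes $\Delta$ by $c\,\epsilon\log\epsilon+O(\epsilon)$, which is negative for small $\epsilon$. The corner $(0,0,1)$ is symmetric. At every other boundary point the last two terms of $\Delta$ are smooth, and moving a fraction $\epsilon$ of the way to $(a,b,c)$ changes $\Delta$ by $C\epsilon\log\epsilon+O(\epsilon)$ with $C>0$.

The minimiser is therefore a stationary point. Differentiating in $x$ and $z$, with $y=1-x-z$, gives
\begin{equation}\label{eq:stat}
c\log\frac xa+(1-c)\log\frac{1-x}{1-a}=\log\frac yb=a\log\frac zc+(1-a)\log\frac{1-z}{1-c}.
\end{equation}
Define $s$ and $t$ by
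\[
\frac xa=\frac yb\,\{1+(1-c)s\},\qquad \frac zc=\frac yb\,\{1-(1-a)t\}.
\]
Since $1-x=y+z$ and $1-z=x+y$, we also have
\[
\frac{1-x}{1-a}=\frac yb\,(1-ct),\qquad \frac{1-z}{1-c}=\frac yb\,(1+as).
\]
Thus \eqref{eq:stat} says that the function
\[
H(u)=\frac{\log(1+us)}{u}+\frac{\log\{1-(1-u)t\}}{1-u}
\]
vanishes at both $u=a$ and $u=1-c>a$. The arguments of the logarithms are positive at these two points, so $H$ is smooth between them.

Suppose $(s,t)\neq(0,0)$. Then $H(a)=0$ forces $st>0$. Exchanging $(x,a)$ with $(z,c)$ replaces $(s,t)$ by $(-t,-s)$, so we may assume $s,t>0$. For $r\in[0,1]$ put
\[
\alpha(r)=\frac{s}{1+usr},\qquad \beta(r)=\frac{t}{1-(1-u)tr}.
\]
As $\partial_u\alpha=-r\alpha^2$ and $\partial_u\beta=-r\beta^2$,
\[
H(u)=\int_0^1(\alpha-\beta)\,dr,\qquad H'(u)=\int_0^1(\beta-\alpha)\,r(\alpha+\beta)\,dr .
\]
Both $\beta-\alpha$ and $r(\alpha+\beta)$ are strictly increasing in $r$. When $H(u)=0$ the first has integral zero, so Chebyshev's integral inequality gives $H'(u)>0$. A smooth function whose derivative is positive at each of its zeros has at most one zero in an interval, and we have a contradiction.

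Hence $s=t=0$. The minimiser is $(a,b,c)$, where $\Delta=0$. \eop

For sharpness we need an expansion around $p$. Let $g=p+\epsilon u$ with $u_0=u_{M+1}=0$, and write $\sigma_j=(u_{j+1}-u_j)/\pi_j$ for the slopes of $u$. Up to terms of order $\epsilon^4$,
\begin{equation}\label{eq:taylor}
D(g)=\frac{\epsilon^2}{2}\sum_j\pi_j\sigma_j^2-\frac{\epsilon^3}{6}\sum_j\pi_j\sigma_j^3,\qquad
d_m(g)=\frac{\epsilon^2u_m^2}{2v_m}-\frac{\epsilon^3(1-2p_m)u_m^3}{6v_m^2}.
\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm:main}.} For $m=1,\dots,M$ let
\begin{equation}\label{eq:Cm}
C_m=g_m\log\frac{g_m}{p_m}+(g_{m+1}-g_m)\log\frac{g_{m+1}-g_m}{\pi_m}-g_{m+1}\log\frac{g_{m+1}}{p_{m+1}},
\end{equation}
so that $D(g)=\sum_mC_m$. For $m<M$, apply Lemma~\ref{lem:three} to the three cells cut out by $q_m$ and $q_{m+1}$. Here $a=p_m$, $c=1-p_{m+1}$, and the right side of the lemma is $C_m+d_{m+1}$. Therefore
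\[
C_m\ge p_{m+1}d_m-p_md_{m+1}.
\]
This also holds for $m=M$ with $d_{M+1}=0$, because $C_M=d_M$. Summing over $m$ gives \eqref{eq:main}.

Now take $u=v$ in \eqref{eq:taylor}. Then $\sigma_j=1-p_j-p_{j+1}$, so $\sigma_{m-1}-\sigma_m=w^*_m$. Summation by parts gives the first equality in
\begin{equation}\label{eq:parts}
\sum_m w_m^*v_m=\sum_j\pi_j\sigma_j^2=\frac13\Big(1-\sum_j\pi_j^3\Big),
\end{equation}
and the second holds because $\sigma_j$ is the average of $1-2p$ over $[p_j,p_{j+1}]$. So the ratio of the two sides of \eqref{eq:main} tends to one as $\epsilon\to0$. Every $v_m$ is positive, so increasing any weight makes the limit exceed one.

Taking $p_m=m/(M+1)$, letting $M\to\infty$ and using Fatou's lemma gives \eqref{eq:cont}. For $G=F+\epsilon F(1-F)$ both of its sides are $\epsilon^2/6+o(\epsilon^2)$. \eop

The Gaussian approximation to $\kappa(w)$ keeps only the quadratic terms in \eqref{eq:taylor}. It is
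\[
\kappa_0(w)=\max_{u\ne0}\frac{\sum_m w_mu_m^2/v_m}{\sum_j\pi_j\sigma_j^2}\le\kappa(w),
\]
the largest eigenvalue of the matrix with entries $(w_mw_l)^{1/2}\mathrm{corr}(x^m_1,x^l_1)$. A maximiser satisfies
\begin{equation}\label{eq:eigen}
w_mu_m/v_m=\kappa_0(w)\,(\sigma_{m-1}-\sigma_m).
\end{equation}
The proof above shows that the approximation is exact at $w^*$. This is a special property of these weights.

\begin{proposition}\label{prop:unique}
Let $M=2$ and $w_1,w_2>0$. Then $\kappa(w)=\kappa_0(w)$ if and only if $w$ is proportional to $w^*$.
\end{proposition}

We prove this in the Appendix.

\subsection{Extension to Whole Streams}

The next step is the standard duality and tensorisation of Brascamp--Lieb inequalities \citep[see][]{carlen}. We include the short argument.

\begin{proposition}\label{prop:product}
Suppose $\kappa(w)\le1$ and there is no change. If each $Z_m$ is a real function of $x^m_1,\dots,x^m_n$, then
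\[
E\exp\Big(\sum_mw_mZ_m\Big)\le\prod_m\big(Ee^{Z_m}\big)^{w_m}.
\]
\end{proposition}

\pf For $n=1$, two uses of the Gibbs variational formula give
\[
\log Ee^{\sum_m w_mZ_m}=\max_g\Big\{\sum_m w_mE_gZ_m-D(g)\Big\}
\le\sum_m w_m\max_g\{E_gZ_m-d_m(g)\}=\sum_m w_m\log Ee^{Z_m}.
\]
For general $n$, apply this conditionally on $y_1,\dots,y_{n-1}$. It replaces $Z_m$ by $\log E(e^{Z_m}\mid y_1,\dots,y_{n-1})$, which is a function of $x^m_1,\dots,x^m_{n-1}$. Induction completes the proof. \eop

With Theorem~\ref{thm:main}, this shows that if $E_m$ is any e-value computed from stream $m$, then $\prod_mE_m^{w_m^*}$ is again an e-value. On a fine, evenly spaced grid, we may thus essentially \emph{square} the geometric mean of the e-values.

\subsection{Weighting the Traces when $F$ is Unknown}

In practice the thresholds come from a probation sample of $n_0$ further observations from $F$, with $q_m$ the $r_m$th smallest for fixed $r_1<\dots<r_M$. The levels $p_m$ are then unknown. We replace them by the current normalised ranks of the thresholds,
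\[
\hat p_{m,n}=\frac{r_m+\sum_{t\le n}x^m_t}{n_0+n+1},\qquad \hat p_{0,n}=0,\quad \hat p_{M+1,n}=1,
\]
and use the traces \eqref{eq:unknown}. This gives Algorithm~\ref{alg:rank}, whose stopping time we call $\hat T$. It adds $O(M)$ operations per iteration to NP-FOCuS. It depends on the data only through their ranks, so the null law of $\hat T$ is the same for every continuous $F$.

\begin{algorithm}[htb]
\caption{Trapezoid NP-FOCuS (one iteration)}\label{alg:rank}
\KwData{the new observation $y_n$.}
\For{$m=1,\dots,M$}{
pass $x^m_n=\mathbb{I}(y_n\le q_m)$ to Ber-FOCuS to obtain $\Q^m_n$, and update $\hat p_{m,n}$\;
}
$\hat S_n\leftarrow\sum_m(\hat p_{m+1,n}-\hat p_{m-1,n})\,\Q^m_n$\;
\If{$\hat S_n\ge\xi$}{stop and set $\hat T=n$\;}
\end{algorithm}

\section{Run Length and Detection Delay of the Procedure}\label{sec:guarantees}

We need one bound for a single stream. For independent Bernoulli$(\theta)$ variables $x_1,\dots,x_n$ let
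\[
U_\tau=\tau\,\kl(\bar x_{1:\tau},\theta),\qquad V_\tau=(n-\tau)\,\kl(\bar x_{\tau+1:n},\theta),\qquad R_n=\max_{0\le\tau\le n}(U_\tau+V_\tau).
\]
The trace \eqref{eq:known} equals $\max_\tau V_\tau$ and the trace \eqref{eq:unknown} equals $R_n-U_n$, so both are at most $R_n$.

\begin{lemma}\label{lem:moment}
For all $\theta\in[0,1]$, $n\ge1$ and $0\le\lambda<1$,
\[
Ee^{\lambda R_n}\le\left\{\frac{2e\log(en)}{(1-\lambda)^2}\right\}^2 .
\]
\end{lemma}

The proof is in the Appendix. We can now bound the probability of a false alarm.

\begin{theorem}\label{thm:alarm}
Suppose there is no change, and let $\xi\ge1$ and $N\geq 1$. If $\kappa(w)\le1$ and $W=\sum_m w_m$, then
\begin{equation}\label{eq:alarm}
P(T\le N)\le Ne^{1-\xi}\{2e\,\xi^2\log(eN)\}^{2W}.
\end{equation}
For Algorithm~\ref{alg:rank}, with any continuous $F$, any $M$, any probation length and any ranks $r_m$,
\begin{equation}\label{eq:alarmrank}
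P(\hat T\le N)\le Ne^{1-\xi}\{2e\,\xi^2\log(eN)\}^{4}.
\end{equation}
\end{theorem}

\pf Let $\lambda=1-1/\xi$ and $B=2e\,\xi^2\log(eN)$. Proposition~\ref{prop:product} with $Z_m=\lambda\Q_n^m$ and Lemma~\ref{lem:moment} give $Ee^{\lambda S_n}\le B^{2W}$ for $n\le N$. Markov's inequality and a sum over $n$ give \eqref{eq:alarm}.

For \eqref{eq:alarmrank}, let $S^*_n$ use the trapezoid weights of the true, random levels $p_m=F(q_m)$. Theorem~\ref{thm:main} holds on every grid, and the weights total less than two. Conditioning on the probation sample therefore gives $Ee^{\lambda S_n^*}\le B^4$.

Let $\mathcal R$ be the vector of ranks of all $n_0+n$ observations. It determines the traces \eqref{eq:unknown} and is independent of the order statistics. Given $\mathcal R$, the level $p_m$ is a uniform order statistic of known index, with mean $\hat p_{m,n}$. Since $w^*$ is linear in the levels,
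\[
\hat S_n=E(S^*_n\mid\mathcal R).
\]
Jensen's inequality gives $Ee^{\lambda\hat S_n}\le B^4$, and we conclude as before. \eop

A threshold $\xi=\log N+O(\log\log N)$ thus controls false alarms up to time $N$, however many quantiles we use. The next theorem shows that the leading term is exact, and gives the delay.

\begin{theorem}\label{thm:first}
Fix the grid and the weights, and let $\xi\to\infty$.
\begin{enumerate}
\item[(i)] If there is no change, $\xi^{-1}\log E(T)\to1/\kappa(w)$.
\item[(ii)] Suppose the distribution changes to $G$ after time $\nu$, where $\nu/\xi\to\infty$ and $\log\nu=o(\xi)$. If $I=\sum_mw_md_m(g)>0$, then $(T-\nu)/\xi\to1/I$ in probability.
\end{enumerate}
Both statements hold for $\hat T$, given the probation sample, with $w=w^*$. They also hold for the maximum of finitely many weighted sums, with $\kappa$ and $I$ replaced by their maxima over those sums.
\end{theorem}

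The proof is in the Appendix. The last case covers the maximum of the traces. It also covers the combined sum-or-maximum rule of NP-FOCuS, with any fixed ratio between its two thresholds.

\section{Evaluation of Weights and Grids}\label{sec:evaluation}

\subsection{Efficiency for Small Shifts}

At average run length $N$, the optimal worst-case delay when $F$ and $G$ are both known is asymptotic to $\log N/\KL(G\|F)$ \citep{lorden}. Dividing this by the delay from Theorem~\ref{thm:first} gives the efficiency
\[
\eff(w;G)=\frac{\sum_mw_md_m(g)}{\kappa(w)\,\KL(G\|F)}\le\frac{D(g)}{\KL(G\|F)} .
\]
The upper bound is the share of the information that survives thresholding. For small logistic shifts the trapezoid sum attains it.

\begin{proposition}\label{prop:logistic}
Let $F$ be standard logistic and $G(y)=F(y+\epsilon)$. On any grid, as $\epsilon\to0$, both $\eff(w^*;G)$ and $D(g)/\KL(G\|F)$ tend to $1-\sum_j\pi_j^3$. The limit of $\eff(w;G)$ is strictly smaller unless $w$ is proportional to $w^*$.
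\end{proposition}

\pf Here $g=p+\epsilon v+O(\epsilon^2)$ and $\KL(G\|F)\sim\epsilon^2/6$. By \eqref{eq:taylor},
\begin{equation}\label{eq:local}
\eff(w;G)\to\frac{3\sum_m w_mv_m}{\kappa(w)},
\end{equation}
and the two stated limits follow from \eqref{eq:parts}. If $w$ attains the same limit, then the quotient defining $\kappa_0(w)$ equals $\kappa(w)$ at $u=v$. So $v$ is a maximiser, and \eqref{eq:eigen} gives $w=\kappa(w)w^*$. \eop

The weights also do well for other shapes. For a small Gaussian shift put $u_m=\phi\{\Phi^{-1}(p_m)\}$. The limiting efficiency of $w^*$ is $\sum_m w^*_mu_m^2/v_m$. By Cauchy--Schwarz and \eqref{eq:parts} this is at least $3(\sum_m w_m^*u_m)^2$, which tends to $3/\pi\approx0.955$ as the mesh of the grid tends to zero.

NP-FOCuS uses equal weights on the grid of \citet{haynes}. For a sequence length $n_*\ge2$, its levels are
\begin{equation}\label{eq:haynes}
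p_m=\frac1{1+e^{\ell_m}},\qquad \ell_m=\frac{M+1-2m}{M}\,L,\qquad L=\log(2n_*-1).
\end{equation}
Table~\ref{tab:eff} evaluates \eqref{eq:local} on this grid. Its first entry uses $\sum_m v_m=0.757$ and the bound $\kappa\ge4$ from Theorem~\ref{thm:grids} below.

\begin{table}[ht]
\centering
\begin{tabular}{llr}
\hline
grid & aggregator & efficiency\\
\hline
\eqref{eq:haynes}, $n_*=10^4$ & unweighted sum & $\le0.57$\\
\eqref{eq:haynes}, $n_*=10^4$ & maximum & $0.75$\\
\eqref{eq:haynes}, $n_*=10^4$ & sum or maximum, any threshold ratio & $\le0.75$\\
\eqref{eq:haynes}, $n_*=10^4$ & trapezoid sum & $0.945$\\
evenly spaced & trapezoid sum & $0.996$\\
\hline
\end{tabular}
\caption{First-order efficiency for a small logistic shift, with $M=15$. The values are calculated from \eqref{eq:local}, not simulated.}\label{tab:eff}
\end{table}

\subsection{The Effective Number of Streams}

Define the \emph{effective number of streams} as $\mathcal M(w)=\sum_mw_m/\kappa(w)$. With equal weights it would be $M$ for independent streams and $1$ for identical ones.

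The correlation of two quantile streams is $e^{-\ell/2}$, where $\ell$ is the distance between the logits of their levels. On a grid with unit logit spacing, $\kappa_0$ is therefore bounded for unit weights. So the Gaussian approximation suggests that the levels in $[\varepsilon,1-\varepsilon]$ are worth an order of $\log(1/\varepsilon)$ streams. The true number is much smaller.

\begin{theorem}\label{thm:grids}
Let $\mathbf 1$ denote unit weights.
\begin{enumerate}
\item[(i)] If $p_m=m/(M+1)$, then $\kappa(\mathbf 1)=(M+1)/2$ and $\mathcal M(\mathbf 1)=2M/(M+1)$.
\item[(ii)] On the grid \eqref{eq:haynes} with $M\ge2$,
\[
\kappa(\mathbf 1)\ge\frac{\lfloor M^2/4\rfloor}{M-1}\ge\frac{M+1}4,
\]
so $\mathcal M(\mathbf 1)<4$. For every $G$ with $0<\KL(G\|F)<\infty$, we have $\eff(\mathbf 1;G)\to0$ as $M,n_*\to\infty$. If also $M/L\to\infty$, then $\eff(w^*;G)\to2\int\kl(G,F)\,dF/\KL(G\|F)>0$.
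\item[(iii)] The supremum of $\mathcal M(w)$ over all weights and all finite grids in $[\varepsilon,1-\varepsilon]$ is $(2+o(1))\log\log(1/\varepsilon)$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The cause of (ii) is a short run of very small observations. It raises every trace in the lower half of the grid, and the alarm threshold must be set high enough to absorb it. Most of those traces contribute almost nothing when a fixed change occurs.

\section{Remarks and Conclusions}

We have shown that the Bernoulli traces, added with weights $p_{m+1}-p_{m-1}$, have the false alarm exponent of one likelihood ratio test. The weights can be read from the current ranks of the thresholds, and the finite-sample guarantee survives this substitution. They give little weight to extreme quantiles, so the maximum remains useful for changes confined to a tail. By Theorem~\ref{thm:first}, running the trapezoid sum and the maximum with a common threshold gives the better of their two efficiencies.

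The inequality has uses beyond monitoring. Let $\hat F_n$ be the empirical distribution function of $n$ observations from $F$. Chernoff's bound gives $E\exp\{\lambda n\,\kl(\bar x^m_{1:n},p_m)\}\le2/(1-\lambda)$. Proposition~\ref{prop:product} and Fatou's lemma then bound the statistic of \citet{einmahl} at every sample size:
\[
P\Big\{2n\int\kl(\hat F_n,F)\,dF\ge\xi\Big\}\le4\xi^2e^{1-\xi},\qquad \xi\ge1 .
\]

Our comparisons are first-order in the logarithm of the run length, and we have not measured the gains at moderate run lengths. The polynomial factors in Theorem~\ref{thm:alarm} are conservative. In practice the threshold of Algorithm~\ref{alg:rank} is better set by simulation, for which uniform data suffice. All our results assume independent observations.

\appendix
\section{Proofs}

\subsection*{Proof of Proposition~\ref{prop:unique}}

One direction was shown in the proof of Theorem~\ref{thm:main}. For the other, scale so that $\kappa(w)=\kappa_0(w)=1$. Let $u$ be a maximiser and put $t_m=u_m/v_m$. Then \eqref{eq:eigen} reads $\sigma_{m-1}-\sigma_m=w_mt_m$. If one $t_m$ were zero, this would force $u=0$, so $t_1t_2\ne0$.

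Along $g=p+\epsilon u$, the function $D-\sum_m w_md_m$ is non-negative and has no quadratic term. Its cubic term must therefore vanish. By \eqref{eq:taylor} and summation by parts,
\[
0=\sum_j\pi_j\sigma_j^3-\sum_mw_m(1-2p_m)u_mt_m^2=\sum_m u_mw_mt_m\,\{\sigma_{m-1}+\sigma_m-(1-2p_m)t_m\}.
\]
Write $(\pi_0,\pi_1,\pi_2)=(a,b,c)$. Then $\sigma_0=(1-a)t_1$, $\sigma_2=-(1-c)t_2$ and $a\sigma_0+b\sigma_1+c\sigma_2=0$. The two expressions in braces are
\[
\sigma_1+at_1=\frac{c(\sigma_1-\sigma_2)}{1-a}=\frac{cw_2t_2}{1-a},\qquad
\sigma_1-ct_2=-\frac{a(\sigma_0-\sigma_1)}{1-c}=-\frac{aw_1t_1}{1-c}.
\]
The sum is thus $ac\,w_1w_2t_1t_2(t_1-t_2)$. Hence $t_1=t_2$, so $u$ is proportional to $v$, and \eqref{eq:eigen} gives $w=w^*$. \eop

\subsection*{Proof of Lemma~\ref{lem:moment}}

If $\theta\in\{0,1\}$ then $R_n=0$. Otherwise we use Theorem~1 and equation~(5) of \citet{garivier}: for $n\ge2$ and $\delta>0$,
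\[
P\big(\max_{\tau\le n}U_\tau\ge\delta\big)\le2e\lceil\delta\log n\rceil e^{-\delta}.
\]
The weaker bound $2e(1+\delta\log n)e^{-\delta}$ also holds for $n=1$, by Chernoff's inequality. Integrating it gives
\[
Ee^{\lambda\max_\tau U_\tau}\le1+2e\lambda\left\{\frac1{1-\lambda}+\frac{\log n}{(1-\lambda)^2}\right\}\le\frac{2e\log(en)}{(1-\lambda)^2}.
\]
By time reversal the same bound holds for $\max_\tau V_\tau$.

Let $A_s=\max_{\tau\le s}e^{\lambda U_\tau}$, with $A_{-1}=0$, and let $B_s=\max_{\tau\ge s}e^{\lambda V_\tau}$. Since $A_s$ increases and $B_s$ decreases in $s$,
\[
e^{\lambda R_n}\le\max_\tau A_\tau B_\tau\le\sum_{s=0}^n(A_s-A_{s-1})B_s .
\]
The increment $A_s-A_{s-1}$ depends only on $x_1,\dots,x_s$, and $B_s$ only on $x_{s+1},\dots,x_n$. Hence $Ee^{\lambda R_n}\le E(A_n)E(B_0)$. \eop

\subsection*{Proof of Theorem~\ref{thm:first}}

Scale $w$ and $\xi$ so that $\kappa(w)=1$, and fix $\epsilon\in(0,1)$.

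\emph{Run length.} By \eqref{eq:alarm}, $P(T\le e^{(1-\epsilon)\xi})\to0$. So $\liminf\xi^{-1}\log E(T)\ge1$.

For the reverse bound, choose a rational $g\ne p$ with $J:=\sum_m w_md_m(g)\ge(1-\epsilon)D(g)$. Choose $\eta>0$ such that $\sum_m w_m\kl(g_m,p_m')\ge(1-\epsilon)J$ whenever $\max_m|p'_m-p_m|\le\eta$. Let $N_\eta$ be the least $N$ such that $\max_m|\bar x^m_{1:n}-p_m|\le\eta$ for all $n\ge N$. Hoeffding's inequality gives $E(N_\eta)<\infty$.

Let $k$ be the least multiple of the common denominator of $g$ with $(1-\epsilon)kJ\ge\xi$. Split the data into consecutive blocks of length $k$. Call a block good if its average in stream $m$ equals $g_m$ for every $m$. Blocks are good independently, with probability
\[
\rho\ge(k+1)^{-(M+1)}e^{-kD(g)}
\]
\citep[Theorem 11.1.4]{cover}. If a good block ends at $n\ge N_\eta$, then taking $\tau=n-k$ in every trace gives $S_n\ge(1-\epsilon)kJ\ge\xi$. Therefore
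\[
P(T>2jk)\le P(N_\eta>jk)+(1-\rho)^j,\qquad j\ge0,
\]
and $E(T)\le2k\{1+E(N_\eta)+1/\rho\}$. This gives $\log E(T)\le\xi/(1-\epsilon)^2+O(\log\xi)$, which proves (i).

\emph{Delay.} Now let $g$ belong to the post-change law. As $\log\nu=o(\xi)$, \eqref{eq:alarm} gives $P(T\le\nu)\to0$.

Let $j=\lceil(1+\epsilon)\xi/I\rceil$. Since $j/\nu\to0$, we have $\bar x^m_{1:\nu+j}\to p_m$ and $\bar x^m_{\nu+1:\nu+j}\to g_m$ in probability. Taking $\tau=\nu$ in every trace gives $S_{\nu+j}\ge j\{I-o_P(1)\}$. So $P(T\le\nu+j)\to1$.

For the other direction, $\Q^m_{\nu+j}$ is at most the best log-likelihood with one change, minus the log-likelihood at the constant rate $p_m$. Allow a further change at $\nu$, and add and subtract the log-likelihood at the true rates. This gives
\[
\Q^m_{\nu+j}\le R'+R''_j+\Lambda_j .
\]
Here $R'$ and $R_j''$ are the statistic of Lemma~\ref{lem:moment} for $x^m_1,\dots,x^m_\nu$ at rate $p_m$ and for $x^m_{\nu+1},\dots,x^m_{\nu+j}$ at rate $g_m$. The term $\Lambda_j$ is the log-likelihood ratio of $g_m$ to $p_m$ on the latter data, which is a random walk with bounded steps and drift $d_m(g)$.

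Fix $C>0$. Lemma~\ref{lem:moment} with $\lambda=1/2$ and a union bound give $R'+\max_{j\le C\xi}R''_j=o_P(\xi)$. The strong law gives $\max_{j\le C\xi}|\Lambda_j-jd_m(g)|=o_P(\xi)$. So $S_{\nu+j}\le jI+o_P(\xi)$ uniformly in $j\le C\xi$, and $P\{T\le\nu+(1-\epsilon)\xi/I\}\to0$. This proves (ii).

\emph{Extensions.} For a maximum of finitely many sums, the lower bounds on the stopping time follow by a union bound. The upper bounds follow by keeping only the sum with the largest $\kappa$, or the largest $I$.

For $\hat T$, we have $|\hat p_{m,n}-\bar x^m_{1:n}|\le(n_0+1)/n$. So with no change and $\eta$ small enough,
\[
(1-\epsilon)S^*_n\le\hat S_n\le(1+\epsilon)S^*_n\qquad\text{for all } n\ge N':=\max\{N_\eta,(n_0+1)/\eta\}.
\]
The time $N'$ has finite mean and does not depend on $\xi$, so $P(\hat T<N')\to0$. With a change, the weights move by only $O(\xi/\nu)$ between times $\nu$ and $\nu+C\xi$. The arguments above therefore apply with $N'$ in place of $N_\eta$ and with thresholds $\xi/(1\pm2\epsilon)$. Letting $\epsilon\to0$ completes the proof. \eop

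\subsection*{Proof of Theorem~\ref{thm:grids}}

\emph{Part (i).} Here $w^*_m=2/(M+1)$, so this is Theorem~\ref{thm:main}.

\emph{Part (ii).} Take $g_1=\dots=g_M=1$. Then $d_m=\log(1+e^{\ell_m})$ and $D=d_1$. The function $\log(1+e^\ell)/\ell$ decreases for $\ell>0$, so
\[
\kappa(\mathbf 1)\ge\sum_{m:\ell_m>0}\frac{\ell_m}{\ell_1}=\frac{\lfloor M^2/4\rfloor}{M-1}.
\]

Now let $\KL(G\|F)<\infty$, and put $f(p)=\kl\{G(F^{-1}(p)),p\}$. This is continuous on $(0,1)$ and at most $\KL(G\|F)$. By the log-sum inequality and dominated convergence,
\[
G(q)\log\frac{G(q)}{F(q)}\le\int_{-\infty}^q\log\frac{dG}{dF}\,dG\to0\qquad\text{as }F(q)\to0 .
\]
The other term of $\kl\{G(q),F(q)\}$ also tends to zero. Hence $f(p)\to0$ as $p\to0$, and likewise as $p\to1$.

For each $K$, the fraction of indices with $|\ell_m|\le K$ is at most $K/L+1/M$. So $M^{-1}\sum_m f(p_m)\to0$, and $\eff(\mathbf 1;G)\to0$ because $\kappa(\mathbf 1)>M/4$. If also $M/L\to\infty$, the mesh of the grid tends to zero, and $\sum_m w^*_mf(p_m)\to2\int_0^1f$.

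\emph{Part (iii), upper bound.} Scale so that $\kappa(w)=1$, and put $L_m=\log(1/p_m)$. Let $G$ be $F$ conditioned on $(-\infty,q_j]$. Then $D=L_j$ and $d_m=L_m$ for $m\ge j$, so $\sum_{m\ge j}w_mL_m\le L_j$. It follows that
\[
A(t):=\sum_{m:\,\log2\le L_m\le t}w_mL_m\le t\qquad\text{for all }t\geq 0 .
\]
With $\bar L=\log(1/\varepsilon)$, partial summation gives
\[
\sum_{m:\,p_m\le1/2}w_m=\frac{A(\bar L)}{\bar L}+\int_{\log2}^{\bar L}\frac{A(t)}{t^2}\,dt\le1+\log\frac{\bar L}{\log2}.
\]
The levels above $1/2$ are treated symmetrically.

\emph{Part (iii), lower bound.} Fix $1<\gamma<\zeta$ and a small $\delta>0$, and put $\alpha=1-1/\gamma$. Take the levels $p_K=\delta$ and $p_m=p_{m+1}^\zeta$ for $m<K$, together with their mirror images $1-p_m$. Choose $K$ as large as possible subject to $p_1\ge\varepsilon$. Then $K\sim\log\log(1/\varepsilon)/\log\zeta$.

Let $h(x,p)=x\log(x/p)-x+p\ge0$ and $h_m=h(g_m,p_m)$. The divergence $D$ is the sum of $h(g_{j+1}-g_j,\pi_j)$ over the cells. With $C_m$ as in \eqref{eq:Cm}, the cells below $p_K$ contribute $h_K+\sum_{m<K}C_m$.

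For $m<K$ put $X=g_m/p_m$ and $Y=g_{m+1}/p_{m+1}$. Then
\[
C_m=h(g_m,Yp_m)+h(g_{m+1}-g_m,Y\pi_m)\ge p_mh(X,Y).
\]
The function $h(X,Y)-\alpha h(X,1)$ is convex in $X$, with its minimum at $X=Y^\gamma$. Therefore
\[
h(X,Y)\ge\alpha h(X,1)-\psi(Y),\qquad\psi(Y)=Y^\gamma/\gamma-Y+\alpha .
\]
Both $\psi$ and $h(\cdot,1)$ vanish at $1$ together with their first derivatives. The ratio of their second derivatives is $(\gamma-1)Y^{\gamma-1}$. As $Y\le1/p_{m+1}$, we obtain $\psi(Y)\le(\gamma-1)p_{m+1}^{1-\gamma}h(Y,1)$. Hence
\[
C_m\ge\alpha h_m-\beta h_{m+1},\qquad\beta=(\gamma-1)\delta^{\zeta-\gamma},
\]
and the cells below $p_K$ contribute at least $(\alpha-\beta)\sum_{m\le K}h_m$.

It remains to compare $h_m$ with $d_m$. We have $\kl(x,p)\le h(x,p)+(x-p)^2/(1-p)$. Also
\[
\frac{h(x,p)}{(x-p)^2}=\int_0^1\frac{1-s}{p+s(x-p)}\,ds
\]
decreases in $x$, so it is at least $h(1,p)/(1-p)^2$. For $m\le K$ this gives $d_m\le\{1+1/h(1,\delta)\}h_m$.

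The upper tail is symmetric and involves different cells. So for $\delta$ small enough that $\beta<\alpha$,
\[
\mathcal M(\mathbf 1)\ge\frac{2K(\alpha-\beta)}{1+1/h(1,\delta)} .
\]
Divide by $\log\log(1/\varepsilon)$, and let $\varepsilon\to0$, then $\delta\to0$, then $\gamma\to\zeta$. The right side tends to $2(1-1/\zeta)/\log\zeta$, which tends to $2$ as $\zeta\to1$. \eop

\end{document}
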